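# ONE-STEP FORECASTS FROM QUANTILE SIEVE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a sieve estimate of a conditional quantile is consistent at the next regressor of the series from which it was computed. Assume that the series is stationary and geometrically β-mixing, with integrable responses and an error density which is locally bounded below. Then regression quantiles on any increasing, dense linear sieve give consistent one-step forecasts if the dimension satisfies $p_n=O(n^{2/3}/\log^4 n)$. The exponent 2/3 cannot be increased. For every rational level we construct a Markov chain with serially dependent errors and an orthogonal system such that, if $p_n/n^{2/3}\to\infty$, the value at risk computed from any minimizer is eventually violated with a prescribed probability close to 1. The same estimates are consistent in measure as long as $p_n=o(n/\log n)$. On this chain, neural networks fail from six neurons on, once the bound on their output weights exceeds a constant. A particular nonlinear threshold sieve fails even for white noise.

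## 1. Introduction

A value at risk is reported for the day which follows the sample. Let $(Y_t,X_t)$ be a stationary series, where $Y_t$ is a return and $X_t\in\mathbb R^d$, with law $\mu$, is known at time $t-1$. For $0<\alpha<1$, let $q(x)$ be the conditional $\alpha$-quantile of $Y_t$ given $X_t=x$. Following (Koenker and Bassett 1978), one estimates $q$ by

$$q_n\in\operatorname*{argmin}_{f\in\mathbf F_n}S_n(f),\qquad S_j(f)=\sum_{t=1}^j|Y_t-f(X_t)|_\alpha,\qquad |u|_\alpha=\alpha u^++(1-\alpha)u^-, \tag{1}$$

and reports $-q_n(X_{n+1})$. We call the estimate *forecast consistent* if

$$q_n(X_{n+1})-q(X_{n+1})\to0\quad\text{in probability.} \tag{2}$$

The probability that the reported value at risk is violated is the *forecast level*

$$\alpha_n=\mathrm{pr}\big(Y_{n+1}<q_n(X_{n+1})\big).$$

If the errors $\varepsilon_t=Y_t-q(X_t)$ have a density, then (2) implies $\alpha_n\to\alpha$.

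(Franke, Stockis and Tadjuidje 2007) study (1) for growing classes $\mathbf F_n$, in particular for piecewise constant functions and neural networks. Their theorems concern the integrated error $\int|\hat q_n-q|\,d\mu$ of a truncated version $\hat q_n$, and they allow somewhat fewer than $\sqrt n$ parameters. The integrated error describes the estimate at a regressor which is independent of the sample. The regressor $X_{n+1}$ is not, so it may fall into the small set where the estimate is wrong. In this paper we determine how far such results can be strengthened to (2).

Rates for neural quantile estimates under β-mixing, such as those of (Chen and White 1999) and (Brown 2024), also concern averaged errors. Bounds in the supremum norm do cover forecasts, but they rest on regularity of the basis and smoothness of $q$; compare (Belloni *et al.* 2019) and, for time series, (Luo and Zhou 2026). The distinction between predicting the same and an independent realization was analysed by (Ing and Wei 2003), who show that the two are asymptotically equivalent for least squares autoregressions of slowly growing order. Path-dependent risk bounds for general classes, as in (Kuznetsov and Mohri 2017), use a gap between the sample and the target. The negative forecasting results of (Györfi *et al.* 1998) concern general ergodic series. Here the series mixes geometrically, and there is no gap.

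Our main result is that, for linear sieves under geometric β-mixing and a weak density condition, the worst-case critical dimension for (2) is $n^{2/3}$, up to a factor $\log^4n$. The positive half needs no smoothness of $q$, no condition on the basis or the design, and no upper bound on the error density. The negative half holds for every minimizer in (1). We know of no earlier result which locates this threshold.

The ratio $p^{3/2}/n$ is familiar from two other problems. Up to logarithms, it occurs in a sufficient condition for asymptotic normality of M-estimates (Portnoy 1985). It also bounds the disagreement region of halfspaces under the uniform law on a sphere (Hanneke 2014). The geometry behind our example is of the second kind.

Section 2 contains the results for linear sieves. Sections 3 and 4 treat threshold estimates and neural networks, and section 5 discusses backtesting and the limits of the results. The proofs are collected in section 6.

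## 2. Forecast consistency of sieve quantile estimates

Let $\beta_s$ be the total variation distance between the joint law of $(Y_t,X_t)_{t\le0}$ and $(Y_t,X_t)_{t\ge s}$ and the product of their laws. We use two assumptions.

**(B1)** $(Y_t,X_t)$ is stationary, $E|Y_t|<\infty$, and $\beta_s\le a_1e^{-a_2s}$ for some $a_1,a_2>0$.

**(B2)** Given $X_t=x$, the error $\varepsilon_t$ has a density which is at least $\pi(x)$ on $[-\zeta(x),\zeta(x)]$, for positive measurable functions $\pi,\zeta$.

(Franke *et al.* 2007) require only geometric α-mixing, but they also assume $\inf\pi\zeta>0$. All our examples have bounded responses and constant $\pi,\zeta$, so they satisfy every condition which that paper imposes on the process.

A *sieve* is an increasing sequence of classes $\mathbf F_n$ of everywhere defined, $\mu$-integrable functions whose union is dense in $L^1(\mu)$. Each class is assumed to be Borel parametrized by finitely many real numbers, and minimizers are chosen measurably but otherwise arbitrarily. The sieve is *linear* if $\mathbf F_n$ is a vector space, whose dimension we denote by $p_n$. In that case (1) is a linear program and has a solution.

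We first record what happens at an independent regressor. Let $T_\Delta$ denote truncation at $\pm\Delta$. Let $\kappa_n(\delta,\Delta)$ be the logarithm of the largest $\delta$-covering number of $T_\Delta\mathbf F_n$ in $L^1$ of an empirical measure. Finally, let $q_{n,\ell}$ be a minimizer of $S_{n-\ell}$ over $\mathbf F_n$, with $q_{n,0}=q_n$.

**Proposition 1.** *Assume (B1) and (B2). Let $\mathbf F_n$ be a sieve for which the minimizers exist and $\kappa_n(\delta,\Delta)=o(n/\log n)$ for all $\delta,\Delta>0$. If $0\le\ell_n\le n/4$, then $q_{n,\ell_n}$ is consistent in measure, i.e. for every $\delta>0$*

$$\mu\{x:\ |q_{n,\ell_n}(x)-q(x)|>\delta\}\to0\quad\text{in probability.}$$

This is a routine variant of known consistency theorems. For linear sieves $\kappa_n(\delta,\Delta)=O(p_n)$, by Theorems 9.4 and 9.5 of (Györfi *et al.* 2002), so $p_n=o(n/\log n)$ suffices. For forecasts the admissible range is shorter.

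**Theorem 1.** *Assume (B1) and (B2), and let $\mathbf F_n$ be any linear sieve with*

$$p_n=O\big(n^{2/3}/\log^4n\big). \tag{3}$$

*Then every choice of $q_n$ is forecast consistent, and $\alpha_n\to\alpha$.*

The same follows for $T_{\Delta_n}q_n$ whenever $\Delta_n\to\infty$.

For the converse, let $\alpha$ be rational, and choose $m\ge2$ such that $m\alpha$ is an integer. Consider a stationary chain of *phases* in $\{0,1,\dots,m\}$. A phase $j$ with $1\le j<m$ is followed by $j+1$. The phases $0$ and $m$ are followed by $0$ or $1$, with probability $1/2$ each. Given the phases, the data are generated by independent draws as follows.

- In phase 0, $X_t=2$ and $Y_t$ is uniform on $(-\alpha,1-\alpha)$.
- In phase 1, $X_t$ is uniform on $[0,1)$. In phases $2,\dots,m$, $X_t=X_{t-1}$.
- In phase $j\ge1$, $Y_t$ is uniform on $\big(1-\alpha-\frac jm,\ 1-\alpha-\frac{j-1}m\big)$.

We call $(Y_t,X_t)$ the *cluster chain*. Each phase has probability $1/(m+1)$. Hence $Y_t$ is uniform on $(-\alpha,1-\alpha)$ and independent of $X_t$. In particular, $q=0$ and (B2) holds.

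The pair $(Y_t,X_t)$ determines the phase and is therefore a Markov chain. From any state, it is in phase 0 after $m$ steps with probability at least $2^{-m}$. This Doeblin condition gives $\beta_s\le(1-2^{-m})^{\lfloor s/m\rfloor}$, so (B1) holds too.

Let $\varphi_1=1_{\{2\}}$, and let $\varphi_{2j}=r_j$ be the $j$-th Rademacher function. Let $\varphi_3,\varphi_5,\dots$ list the remaining Walsh functions, including the constant. All Walsh functions are set to zero outside $[0,1)$. This system is uniformly bounded and orthogonal in $L^2(\mu)$, and its span is dense in $L^1(\mu)$.

**Theorem 2.** *Consider the cluster chain and $\mathbf F_n=\operatorname{span}\{\varphi_1,\dots,\varphi_{p_n}\}$, where $p_n$ is nondecreasing and $p_n/n^{2/3}\to\infty$. Then, for every choice of $q_n$,*

$$\liminf_{n\to\infty}\alpha_n\ge\frac{m-1}{m+1}.$$

*The bound also holds after truncation at any $\Delta_n\ge1$.*

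As $m$ can be arbitrarily large, the exponent in (3) is the best possible. Informally, the reason is as follows. The criterion $S_n$ is linear on the cells of an arrangement of $n$ hyperplanes in $\mathbb R^p$. A typical cell has width of order $p/n$, and a standardized regressor has length $\sqrt p$. If the criterion is flat on a cell, the last few observations can therefore move the forecast by about $p^{3/2}/n$ at no cost.

## 3. Qualitative threshold quantile estimates

Let $\mathbf P(H_n)$ consist of the functions which are constant on each set of a prescribed partition into $H_n$ sets. For nested partitions which make the union of these spaces dense, Theorem 1 applies with $p_n=H_n$. Thus, under (B1) and (B2), the threshold estimates of (Franke *et al.* 2007) are forecast consistent throughout the range of their Theorem 2, and beyond it.

This can change as soon as one regime is estimated from the data. Let $\alpha\in(0,1)$ be arbitrary, let the $Y_t$ be i.i.d. uniform on $J=(-\alpha,1-\alpha)$, and let $X_t=(Y_{t-1},Y_{t-2})$. Base $\mathbf P(H_n)$ on a dyadic partition of $J^2$ into $H_n$ equal squares, with value zero outside $J^2$. Put $B=1+3/(1-\alpha)$, and let $\mathbf F_n$ consist of the functions

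$$f(x_1,x_2)=\begin{cases}B,&x_2\in I,\\ c,&x_1\in I,\ x_2\notin I,\\ g(x_1,x_2),&\text{otherwise,}\end{cases} \tag{4}$$

where $g\in\mathbf P(H_n)$, $c\in\mathbb R$, and $I$ is an open interval, possibly empty. This adds three parameters to the linear sieve.

**Theorem 3.** *In this setting, let $H_n\uparrow\infty$ with $H_n^2/n\to0$. The minimum in (1) is almost surely attained. For every choice of $q_n$, $\int|q_n-q|\,d\mu\to0$ in probability, but $\alpha_n\to1$.*

Since $H_n$ may grow arbitrarily slowly, no condition of slow growth on the covering numbers ensures (2) for general sieves, even with independent errors.

## 4. Neural networks

Let $\Psi$ be bounded, continuous and strictly increasing. For $d=1$, the network classes of (Franke *et al.* 2007) are

$$\mathbf O(H,\Delta)=\Big\{v_0+\sum_{h=1}^Hv_h\Psi(w_hx+w_{h0}):\ \sum_{h=0}^H|v_h|\le\Delta\Big\}.$$

**Theorem 4.** *Consider the cluster chain and $\mathbf F_n=\mathbf O(H_n,\Delta_n)$. For every $n$ such that $H_n\ge6$ and $\Delta_n>6/(\Psi(1)-\Psi(0))$, the minimum in (1) is almost surely attained, and every choice of $q_n$ has*

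$$\alpha_n\ge\frac{m-1}{m+1}.$$

Consequently, Theorem 3 of (Franke *et al.* 2007) cannot be strengthened to forecast consistency for any sequences $H_n,\Delta_n\to\infty$.

## 5. Application to backtesting

Take $\alpha=0.05$ and $m=200$. Use either the sieve of Theorem 2 with $p_n=\lceil n^{0.7}\rceil$, or networks which grow slowly enough for Proposition 1. The probability of a violation on independent validation data then converges to 5%. If the model is refitted every day and used for the next day, that probability is eventually above 99%.

These lower bounds concern the estimate (1), not all estimates. By the definition of $\beta_s$,

$$\mathrm{pr}\big(|q_{n,\ell}-q|(X_{n+1})>\delta\big)\le E\,\mu\{|q_{n,\ell}-q|>\delta\}+\beta_{\ell+1}.$$

Under the conditions of Proposition 1, discarding the last $\ell_n\to\infty$ observations therefore restores (2). Theorem 1 shows when this precaution is asymptotically unnecessary.

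In the cluster chain, $q(X_t)$ is the quantile given $X_t$, as in the theorems of (Franke *et al.* 2007), but it is not the quantile given the whole past. We leave open whether (3) can be relaxed for models with i.i.d. innovations. We also do not determine the exact logarithmic factor, or whether Theorem 1 extends to α-mixing.

## 6. Technical results and proofs

Throughout, $\|\cdot\|$ is the Euclidean norm, $P$ is the law of $(Y_1,X_1)$, and $C$ denotes constants which do not depend on $n$. Put

$$b=\lceil(2/a_2)\log n\rceil,\qquad \nu=\lfloor n/(2b)\rfloor,\qquad \mathcal T_n=\{b,2b,\dots,\nu b\}.$$

We use four standard facts.

**(F1)** The joint law of at most $n$ observations, taken at times at least $b$ apart, is within $n\beta_b\le a_1/n$ of the i.i.d. law in total variation. This follows by induction from the definition of $\beta_b$; compare (Yu 1994).

**(F2)** Let $P_\nu$ be the empirical measure of $\nu$ i.i.d. observations from $P$. If a class $\mathcal R$ of sets has at most $\Pi$ traces on any $2\nu$ points, then (Anthony and Shawe-Taylor 1993)

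$$\mathrm{pr}\big(P(R)-P_\nu(R)>u\sqrt{P(R)}\ \text{ for some }R\in\mathcal R\big)\le4\Pi e^{-\nu u^2/4}.$$

**(F3)** A family of $Q$ real polynomials of degree at most 4 in $k$ variables realizes at most $(CQ)^k$ sign vectors in $\{-,0,+\}^Q$, with an absolute constant $C$ (Warren 1968; Pollack and Roy 1993).

**(F4)** For $0<\theta<1$, $\mathrm{pr}(|\chi^2_L/L-1|>\theta)\le2e^{-L\theta^2/8}$.

**Proof of Proposition 1.** Write $\Lambda(f)=E|Y_1-f(X_1)|_\alpha$, and let $F_\varepsilon(\cdot|x)$ be the conditional distribution function of the error. By Lemma 1 of (Franke *et al.* 2007) and (B2),

$$\Lambda(f)-\Lambda(q)=\int\!\!\int_0^{f(x)-q(x)}\big(F_\varepsilon(z|x)-\alpha\big)\,dz\,\mu(dx)\ \ge\ \frac12\int\pi\min(|f-q|,\zeta)^2\,d\mu. \tag{5}$$

Fix $\Delta$, and put $n'=n-\ell_n$ and $\hat f=q_{n,\ell_n}$. Let $V_n$ be the supremum over $f\in\mathbf F_n$ of the absolute difference between $\frac1{n'}\sum_{t\le n'}|T_\Delta Y_t-T_\Delta f(X_t)|_\alpha$ and its mean.

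Split the times into residue classes modulo $b$, each of which has at least $\nu$ members. Apply (F1), symmetrization and the maximal inequality for a finite cover to each class. This gives, for every $\delta>0$,

$$EV_n\le2\delta+C\Delta\sqrt{(1+\kappa_n(\delta,\Delta))/\nu}+C\Delta/n .$$

Hence $EV_n\to0$.

Now fix $f_0\in\bigcup\mathbf F_n$. We have $|T_\Delta y-T_\Delta u|_\alpha\le|y-u|_\alpha$, and eventually $S_{n'}(\hat f)\le S_{n'}(f_0)$. The ergodic theorem therefore gives

$$\Lambda(T_\Delta\hat f)-\Lambda(q)\le E|Y_1-T_\Delta Y_1|+\int|f_0-q|\,d\mu+o_P(1).$$

Let $G=\{\pi\ge\pi_0,\ \zeta\ge\delta,\ |q|\le\Delta-\delta\}$. By (5), the left side is at least

$$\tfrac12\pi_0\delta^2\,\mu\big(G\cap\{|\hat f-q|>\delta\}\big).$$

The assertion follows by first choosing $\delta$ and $\pi_0$ small, and then $\Delta$ large and $f_0$ close to $q$. □

The main step towards Theorem 1 is to show that all approximate minimizers nearly agree at most points. We begin with the cost of moving a fitted function across an observation.

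**Lemma 1.** *Let $f$ minimize $S_j$ over a vector space, and let $h$ belong to that space. Put $z_t=Y_t-f(X_t)$ and $c_t(h)=\big(\operatorname{sgn}(z_t)h(X_t)-|z_t|\big)^+$, where $\operatorname{sgn}0=0$. Then*

$$\sum_{t\le j}c_t(h)\le S_j(f+h)-S_j(f).$$

*Proof.* The difference $|z-u|_\alpha-|z|_\alpha$ equals $-\alpha u+(u-z)^+$ for $z>0$, equals $(1-\alpha)u+(z-u)^+$ for $z<0$, and equals $|-u|_\alpha$ for $z=0$. So $S_j(f+h)-S_j(f)$ is the sum of $\sum c_t(h)$ and the directional derivative of $S_j$ at $f$ in direction $h$. That derivative is nonnegative. □

Different points $x$ may need different functions $h$ to show that the fit can be moved at $x$. The next lemma reduces these to a controlled number. Its first step is the volumetric spanner construction of (Hazan and Karnin 2016) and (Bhaskara *et al.* 2023).

**Lemma 2.** *Let $K$ be a compact subset of a $p$-dimensional space of measurable functions. Put $N=2p$ and $D=1+\lfloor\log_2N\rfloor$. Suppose that $\max_{h\in K}|h(x)|>\delta$ on a set $E$ with $\mu(E)>0$. Then there are a sign $s$, a number $\tau$, functions $h_1,\dots,h_M\in K$ and a set $E'\subset E$ with*

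$$\frac{\delta}{\sqrt{2DN}}\le\tau\le\delta,\qquad M\le\min\Big(N,\ \frac{4ND\tau^2}{\delta^2}\Big),\qquad\mu(E')\ge\frac{\mu(E)}{4D}, \tag{6}$$

*such that $v(x)=s\,(h_1(x),\dots,h_M(x))$ satisfies*

$$\max_jv_j(x)\ge\max\Big(\tau,\ \frac{\|v(x)\|}{6\sqrt D}\Big)\qquad\text{for }x\in E'. \tag{7}$$

*Proof.* i) Identify the span of $K$ with a Euclidean space. Choose $u_1,\dots,u_N\in K$, with repetitions allowed, to maximize the determinant of $A=\sum u_iu_i^T$. The maximum is positive.

For $h\in K$, put $A'=A+hh^T$. The $N+1$ numbers $u^TA'^{-1}u$, for $u=u_1,\dots,u_N,h$, sum to at most $p$. So one of them is below $1/2$. Removing that vector leaves an $N$-tuple with determinant at least

$$\tfrac12\det A'=\tfrac12(1+h^TA^{-1}h)\det A .$$

By maximality, $h^TA^{-1}h\le1$. Now $h=\sum_i(u_i^TA^{-1}h)u_i$, and the squares of these coefficients sum to $h^TA^{-1}h$. With $w(x)=(u_1(x),\dots,u_N(x))$, we obtain $|h(x)|\le\|w(x)\|$. In particular, $\|w(x)\|>\delta$ on $E$.

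ii) For $x\in E$, choose a sign $s$ such that the positive part of $sw(x)$ has squared norm at least $\|w(x)\|^2/2$. Let $y_1\ge\dots\ge y_N\ge0$ be the ordered coordinates of this positive part. Then $\sum_i y_i^2\le\sum_k ky_k^2$, where $k$ runs through the $D$ powers of 2 not exceeding $N$. So, for one such $k$, at least $k$ coordinates of $sw(x)$ are at least $\|w(x)\|/\sqrt{2Dk}$.

One pair $(s,k)$ serves on a subset $E_0\subset E$ of measure at least $\mu(E)/(2D)$. Fix it, and put $\tau=\delta/\sqrt{2Dk}$ and $M=\lceil N/k\rceil\le2N/k$.

iii) Draw $h_1,\dots,h_M$ independently and uniformly from the list $u_1,\dots,u_N$, and fix $x\in E_0$. One of the $k$ large coordinates is drawn with probability at least $1-e^{-1}$. The mean of $\|v(x)\|^2$ is at most $2\|w(x)\|^2/k$, so $\|v(x)\|^2\le16\|w(x)\|^2/k$ with probability at least $7/8$.

Both events occur with probability greater than $1/2$, and together they imply (7), as $\sqrt{32}<6$. By Fubini's theorem, some draw gives (7) on at least half of $E_0$. □

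Until the end of the proof of Theorem 1, we assume its hypotheses. We write $p=p_n$, take $N$ and $D$ as in Lemma 2, and put

$$\theta=\frac1{72\sqrt D},\qquad L=\lceil32\,\theta^{-2}\log n\rceil=O(\log^2n).$$

Let $\mathcal R_n$ be the class of sets

$$\Big\{(y,x):\ \max_{j\le N}\langle\gamma_j,g(x)\rangle>\frac\tau2+\|g(x)\|,\quad0<s\,(y-f(x))\le\frac\tau4\Big\}, \tag{8}$$

where $f\in\mathbf F_n$, $g\in\mathbf F_n^L$, $\gamma_1,\dots,\gamma_N\in\mathbb R^L$, $\tau>0$ and $s=\pm1$.

**Lemma 3.** *There is a constant $C_0$ such that the following holds with probability tending to 1. Every $R\in\mathcal R_n$ with $P(R)\ge C_0\,p\log^4n/n$ contains at least $\nu P(R)/2$ of the observations with $t\in\mathcal T_n$.*

*Proof.* For given $s$, the sets (8) have $p+pL+NL+1=O(p\log^2n)$ real parameters. Membership of a point is decided by the signs of

$$\langle\gamma_j,g(x)\rangle-\tfrac\tau2,\qquad\big(\langle\gamma_j,g(x)\rangle-\tfrac\tau2\big)^2-\|g(x)\|^2\qquad(j\le N)$$

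and of two affine functions of the parameters. These are $2N+2$ polynomials of degree at most 4. By (F3), $\log\Pi=O(p\log^3n)$.

Apply (F2) with $u^2=Cp\log^3n/\nu$ and $C$ large. Outside an event of vanishing probability, $P(R)\ge4u^2$ implies $P_\nu(R)\ge P(R)/2$. By (F1), this carries over to the observations in $\mathcal T_n$. □

The condition (7) involves up to $2p^2$ parameters, and a direct use of (F2) would not reach beyond $p\approx\sqrt n$. We shall approximate it by a set of the form (8), which has far fewer. The device, subsampling followed by recovery of a large coordinate from a short linear sketch, comes from streaming algorithms; see (Charikar *et al.* 2002) and (Indyk and Woodruff 2005).

**Theorem 5.** *Under the hypotheses of Theorem 1, fix $\ell\ge0$ and let*

$$K_{n,\ell}=\{h\in\mathbf F_n:\ S_{n-\ell}(q_{n,\ell}+h)\le S_{n-\ell}(q_{n,\ell})+n^{1/4}\},\qquad\rho_{n,\ell}(x)=\sup_{h\in K_{n,\ell}}|h(x)|.$$

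*Then $\mu\{\rho_{n,\ell}>\delta\}\to0$ in probability for every $\delta>0$.*

*Proof.* The set $K_{n,\ell}$ is closed and convex and has interior points. The supremum may therefore be taken over rational coefficient vectors, so $\rho_{n,\ell}$ is jointly measurable in the data and $x$.

i) Write $f=q_{n,\ell}$ and fix $\eta>0$. Choose $\pi_0,\zeta_0>0$ with $\mu\{\pi\ge\pi_0,\ \zeta\ge\zeta_0\}\ge1-\eta$. We may assume $\delta\le\zeta_0$. Put

$$G=\{\pi\ge\pi_0,\ \zeta\ge\zeta_0,\ |f-q|\le\zeta_0/2\}.$$

By Proposition 1 and Lemma 3, with probability tending to 1 we have $\mu(G)\ge1-2\eta$ and the conclusion of Lemma 3 holds. Fix such a sample, and suppose that $\mu\{\rho_{n,\ell}>\delta\}>4\eta$. We derive a contradiction for all $n$ beyond a bound which does not depend on the sample.

Intersecting $K_{n,\ell}$ with a large ball gives a compact set $K$ for which

$$E=\{x\in G:\ \max_{h\in K}|h(x)|>\delta\}$$

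has measure at least $\eta$. Take $s,\tau,h_1,\dots,h_M,v$ and $E'$ from Lemma 2.

ii) Let $e_1,\dots,e_M$ be the unit vectors of $\mathbb R^M$. Call an $L\times M$ matrix $\Gamma$ *accurate at $x$* if

$$\tfrac12\|v(x)\|\le\|\Gamma v(x)\|\le2\|v(x)\|,\qquad\big|\langle\Gamma e_j,\Gamma v(x)\rangle-v_j(x)\big|\le\theta\|v(x)\|\quad(j\le M).$$

This is automatic if $v(x)=0$. Otherwise put $u=v(x)/\|v(x)\|$, and let $\Gamma$ have independent normal entries with mean 0 and variance $1/L$. Apply (F4) to the squared norms of $\Gamma u$ and $\Gamma(e_j\pm u)$, and polarize. For large $n$, accuracy at $x$ fails with probability at most

$$2(2M+1)e^{-L\theta^2/8}\le n^{-2}.$$

By the union bound and Markov's inequality, there is a matrix $\Gamma$ which is accurate at all $X_t$, $t\in\mathcal T_n$, and on at least half of $E'$. Fix it, and put

$$A=\Big\{x:\ \max_j\langle\Gamma e_j,\Gamma v(x)\rangle>\frac\tau2+2\theta\|\Gamma v(x)\|\Big\}.$$

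If $\Gamma$ is accurate at $x\in A$, then

$$\max_jv_j(x)>\frac\tau2+2\theta\|\Gamma v(x)\|-\theta\|v(x)\|\ge\frac\tau2. \tag{9}$$

Now let $\Gamma$ be accurate at $x\in E'$. By (7), some $j$ has $v_j(x)\ge\tau/2+6\theta\|v(x)\|$. Hence

$$\langle\Gamma e_j,\Gamma v(x)\rangle\ge\frac\tau2+5\theta\|v(x)\|>\frac\tau2+2\theta\|\Gamma v(x)\|,$$

and $x\in A$. Consequently, $\mu(A\cap G)\ge\eta/(8D)$.

iii) Consider

$$R=\{(y,x):\ x\in A,\ \ 0<s(y-f(x))\le\tau/4\}.$$

This set belongs to $\mathcal R_n$: take $g=2\theta\Gamma v$ and $\gamma_j=\Gamma e_j/(2\theta)$, repeating one $\gamma_j$ if $M<N$. If $(y,x)\in R$ and $x\in G$, then $|y-q(x)|\le\zeta_0$. By (B2) and (6),

$$P(R)\ge\frac{\pi_0\eta\tau}{32D}\ge\frac1{C\sqrt p\,\log^{3/2}n}.$$

Condition (3) gives $p^{3/2}\log^{11/2}n/n\to0$, so Lemma 3 applies to $R$ for large $n$. Thus $R$ contains at least $\nu\pi_0\eta\tau/(64D)$ observations with $t\in\mathcal T_n$.

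By (9), each of these observations has $c_t(h_j)\ge\tau/4$ for some $j$. On the other hand, Lemma 1 gives $\sum_{t\le n-\ell}c_t(h_j)\le n^{1/4}$ for every $j$. Using (6), we get

$$\frac{\nu\pi_0\eta\tau^2}{256D}\le Mn^{1/4}\le\frac{4ND\tau^2n^{1/4}}{\delta^2}.$$

The factor $\tau^2$ cancels, leaving $\nu\le CpD^2n^{1/4}=O(n^{11/12})$. This is impossible for large $n$, because $\nu$ is of order $n/\log n$. □

Theorem 5 does not control $\rho_{n,\ell}$ at the regressors immediately after time $n-\ell$, which may depend strongly on the data. We deal with this by repeatedly improving the following crude bound.

**Lemma 4.** *For fixed $\ell\ge0$ and $j\ge-1$, $q_{n,\ell}(X_{n-j})=O_P(n)$.*

*Proof.* From $S_{n-\ell}(q_{n,\ell})\le S_{n-\ell}(0)$ we get

$$\sum_{t\le n-\ell}|q_{n,\ell}(X_t)|\le C\sum_{t\le n}|Y_t|=O_P(n).$$

For arbitrary points $x_0,\dots,x_\nu$, consider the orthogonal projection of $\mathbb R^{\nu+1}$ onto $\{(f(x_i))_i:\ f\in\mathbf F_n\}$. Its trace is at most $p$, so at most $2p$ of its diagonal entries exceed $1/2$. For every other index $i$ and all $f\in\mathbf F_n$, we have $f(x_i)^2\le\frac12\sum_kf(x_k)^2$, and hence $|f(x_i)|\le\sum_{k\ne i}|f(x_k)|$.

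By exchangeability of i.i.d. variables and (F1),

$$|f(X_{n-j})|\le\sum_{t\in\mathcal T_n}|f(X_t)|\quad\text{for all }f\in\mathbf F_n$$

holds with probability at least $1-2p/(\nu+1)-a_1/n$ for large $n$. This probability tends to 1. □

**Proof of Theorem 1.** Suppose that, for a deterministic sequence $A_n\ge1$,

$$(q_{n,\ell}-q)(X_{n-j})=O_P(A_n)\quad\text{for all fixed }\ell\ge0,\ j\ge-1. \tag{10}$$

We show that these quantities are then $o_P(A_n')$, where $A_n'=\max(1,n^{-1/4}A_n)$.

Fix $\ell$, $j$ and $\eta>0$. Choose a fixed $k>\max(\ell,j)$ with $\beta_{k-j}\le\eta$, and put $h=q_{n,\ell}-q_{n,k}$. Since $q_{n,\ell}$ minimizes $S_{n-\ell}$ and the loss is 1-Lipschitz,

$$S_{n-k}(q_{n,k}+h)-S_{n-k}(q_{n,k})\le W_n:=\sum_{n-k<t\le n-\ell}|h(X_t)|.$$

By (10), $W_n=O_P(A_n)$. By convexity, $h/(1+n^{-1/4}W_n)\in K_{n,k}$. Therefore

$$|q_{n,\ell}-q|\le(1+n^{-1/4}W_n)\,\xi_n,\qquad\text{where }\xi_n=\rho_{n,k}+|q_{n,k}-q|.$$

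The function $\xi_n$ is determined by the observations up to time $n-k$. Proposition 1 and Theorem 5 thus give, for every $\delta>0$,

$$\mathrm{pr}\big(\xi_n(X_{n-j})>\delta\big)\le E\,\mu\{\xi_n>\delta\}+\beta_{k-j}\le\eta+o(1).$$

Choose $C$ such that $\limsup\mathrm{pr}(W_n>CA_n)\le\eta$. Then

$$\limsup_{n\to\infty}\ \mathrm{pr}\big(|q_{n,\ell}-q|(X_{n-j})>\delta(1+C)A_n'\big)\le2\eta .$$

As $C$ does not depend on $\delta$, and $\delta$ and $\eta$ are arbitrary, the error is $o_P(A_n')$.

By Lemma 4, (10) holds with $A_n=n$. Four applications of this step give, in turn, $o_P(n^{3/4})$, $o_P(n^{1/2})$, $o_P(n^{1/4})$ and $o_P(1)$. The case $\ell=0$, $j=-1$ is (2). □

We turn to the cluster chain. A *cluster* is a run through the phases $1,\dots,m$. Almost surely, different clusters have different regressors. Grouping the sample by the value of $X_t$ gives the complete clusters, at most two incomplete clusters at the ends, and possibly a group at $x=2$.

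Call $f$ *ideal* if, for each observed value $x$, the number $f(x)$ minimizes the group loss

$$c\mapsto\sum_{t\le n:\,X_t=x}|Y_t-c|_\alpha .$$

Every such minimizer lies between the smallest and the largest response of its group, and hence in $(-1,1)$.

A complete cluster $i$ has exactly $m\alpha$ negative responses. Its loss is therefore minimal throughout $[-d_i,d_i]$, where $d_i$ is its smallest absolute response. Given the phases, $d_i$ is the minimum of two independent uniform variables on $(0,1/m)$, so its density is at most $2m$.

**Lemma 5.** *For the cluster chain, the following holds almost surely. If $\mathbf F_n$ contains an ideal function, then the minimum in (1) is attained. If, in addition, the phase at time $n$ lies in $\{1,\dots,m-1\}$, then every minimizer satisfies $Y_{n+1}<q_n(X_{n+1})<1$.*

*Proof.* The criterion $S_n$ is the sum of the group losses. So an ideal function minimizes it, and then every minimizer is ideal. In the stated phases, $X_{n+1}=X_n$, and $Y_n$ is the smallest observed response of its group. Hence $1>q_n(X_{n+1})\ge Y_n>Y_{n+1}$. □

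These phases have total probability $(m-1)/(m+1)$, and truncation at $\Delta_n\ge1$ does not alter such a forecast. For Theorems 2 and 4, it remains to find ideal functions.

**Proof of Theorem 2.** We use the entropy method of discrepancy theory (Spencer 1985). Let $k=\lfloor p_n/2\rfloor$. Then $\mathbf F_n$ contains $\varphi_1,r_1,\dots,r_k$, and $n/\sqrt k=o(k)$. The group at $x=2$ is fitted separately by a multiple of $\varphi_1$.

Attach the vector $(r_1(x),\dots,r_k(x))$ to the cluster with regressor $x$. Given all phases and responses, these vectors are independent and uniform on $\{-1,1\}^k$. Denote them by $R_i$ for the complete clusters, and by $R,R'$ for the incomplete ones. Let $c,c'\in(-1,1)$ minimize the losses of the incomplete clusters. If there are fewer than two of these, add independent uniform vectors with target 0.

It suffices to find, with probability tending to 1, a vector $\gamma\in\mathbb R^k$ such that

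$$\langle\gamma,R\rangle=c,\qquad\langle\gamma,R'\rangle=c',\qquad|\langle\gamma,R_i\rangle|\le d_i\ \text{ for all }i. \tag{11}$$

i) An integer-valued variable $Z$ with $E|Z|=z$ has entropy at most $3\sqrt z$. Indeed, comparison with the geometric law bounds the entropy of $|Z|$ by $\log(1+z)+z\log(1+1/z)\le2\sqrt z$. The sign adds at most $\min(1,z)\le\sqrt z$.

Condition on the phases, the responses and the $R_i$. Let $\sigma$ be uniform on $\{-1,1\}^k$, and put

$$U_i=\langle\sigma,R_i\rangle/\sqrt k,\qquad\lambda_i=\sqrt k\,d_i/2 .$$

Let $Z_i$ be an integer nearest to $U_i/\lambda_i$. Then $|Z_i|\le(2|U_i|/\lambda_i)^a$ for $a=1$ and $a=4$, while $E|U_i|\le1$ and $EU_i^4\le3$. So the entropy of $Z_i$ is at most $\omega(\lambda_i)$, where

$$\omega(\lambda)=3\min(2/\lambda,\ 48/\lambda^4)^{1/2}$$

is integrable on $(0,\infty)$.

The vector $(Z_i)_i$ has entropy at most $W=\sum_i\omega(\lambda_i)$. It is therefore constant on a set $\Sigma\subset\{-1,1\}^k$ of uniform probability at least $e^{-W}$. By construction,

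$$|\langle\sigma-\sigma',R_i\rangle|\le kd_i/2\qquad\text{for all }\sigma,\sigma'\in\Sigma\text{ and all }i. \tag{12}$$

Unconditionally, the bound on the density of $d_i$ gives

$$EW\le\frac{4mn}{\sqrt k}\int_0^\infty\omega(\lambda)\,d\lambda=o(k).$$

ii) Let $\bar d$ be the mean Hamming distance of a uniform sign vector from $\Sigma$. The bounded differences inequality shows that this distance vanishes with probability at most $e^{-2\bar d^{\,2}/k}$. Hence $\bar d\le\sqrt{kW/2}$.

The vectors $R,R'$ are independent of $\Sigma$, so each of $\pm R,\pm R'$ is at distance $o_P(k)$ from $\Sigma$. Let $\sigma^\pm\in\Sigma$ be nearest to $\pm R$, and put $u=(\sigma^+-\sigma^-)/(2k)$. Define $u'$ from $R'$ in the same way. Then $u-R/k$ and $u'-R'/k$ have $\ell^1$-norm $o_P(1)$. Since $\langle R,R'\rangle/k=o_P(1)$,

$$\begin{pmatrix}\langle u,R\rangle&\langle u',R\rangle\\ \langle u,R'\rangle&\langle u',R'\rangle\end{pmatrix}\to\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{in probability.}$$

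With probability tending to 1, the two equations in (11) thus have a solution $\gamma=au+a'u'$ with $|a|,|a'|\le2$. By (12), $|\langle u,R_i\rangle|$ and $|\langle u',R_i\rangle|$ are at most $d_i/4$. The inequalities in (11) follow, and Lemma 5 completes the proof. □

**Proof of Theorem 3.** Let $S^*$ be the minimum of $S_{n-1}$ over $\mathbf P(H_n)$. For $f$ as in (4), let $k$ be the number of $t\in\{1,\dots,n\}$ with $Y_{t-2}\in I$. Each of these observations has loss at least $(1-\alpha)(B-1)=3$.

At most $2k$ of the times $t\le n-1$ fall under the first two cases of (4). Clipping $g$ to $[-\alpha,1-\alpha]$ increases none of its losses and makes each of them at most 1. It follows that

$$S_n(f)\ge S^*-2k+3k=S^*+k.$$

The value $S^*$ is almost surely attained. To see this, take $g$ optimal for $S_{n-1}$, put $c=Y_n$, and let $I$ contain $Y_{n-1}$ but none of $Y_{-1},\dots,Y_{n-2}$. Consequently, every minimizer has $k=0$, its component $g$ minimizes $S_{n-1}$, and it satisfies $q_n(X_n)=Y_n$.

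Fix $0<\delta<\min(\alpha,1-\alpha)$. For a square $A$ of the partition, consider the two sums

$$\sum_{t=1}^{n-1}1_A(X_t)\big(1\{Y_t\le\pm\delta\}-\alpha\big).$$

Their means are $\pm(n-1)\delta/H_n$. By 2-dependence, their variances are at most $5n/H_n$. By Chebyshev's inequality, all these sums have the signs of their means with probability $1-O(H_n^2/n)$. They are the right derivatives at $\pm\delta$ of the convex loss on $A$. On this event, therefore, every minimizer $g$ of $S_{n-1}$ satisfies $\sup|g|\le\delta$.

On the same event, $|Y_n|>\delta$ and $q_n(X_n)=Y_n$ force $Y_{n-1}\in I$ and $c=Y_n$. Then $q_n(X_{n+1})=B>Y_{n+1}$. Moreover,

$$\int|q_n|\,d\mu\le\delta+2B\,|I\cap J|.$$

Since $k=0$, the length $|I\cap J|$ is at most the largest spacing of $n$ uniform variables, which tends to 0 in probability. Finally, $q=0$, $\mathrm{pr}(|Y_n|>\delta)=1-2\delta$, and $\delta$ is arbitrary. Both assertions follow. □

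**Proof of Theorem 4.** Let $x_1,\dots,x_k$, $k\le3$, be the regressors of the groups which are not complete clusters. Let $c_1,\dots,c_k\in(-1,1)$ minimize their losses. The function

$$\psi_w(u)=\frac{\Psi(wu+1)-\Psi(wu)}{\Psi(1)-\Psi(0)}$$

equals 1 at $u=0$, and it tends to 0 at every $u\ne0$ as $w\to\infty$. So the matrix $(\psi_w(x_i-x_j))_{i,j}$ tends to the identity.

For large $w$, there are thus coefficients $a_j(w)\to c_j$ such that $f_w(x)=\sum_ja_j(w)\psi_w(x-x_j)$ takes exactly the value $c_i$ at each $x_i$. At the regressor of a complete cluster $i$, $f_w$ tends to 0 and so eventually lies in $[-d_i,d_i]$. Hence $f_w$ is ideal for large $w$.

This function uses at most six neurons. The sum of its absolute output weights converges to a limit of at most $6/(\Psi(1)-\Psi(0))<\Delta_n$. Therefore $f_w\in\mathbf O(H_n,\Delta_n)$ for large $w$, and Lemma 5 applies. □
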